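\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb,enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}[assumption]{Corollary}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cond}{\operatorname{cond}}

\title{The gain of optimal weighting in heteroscedastic multi-reference alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The generalized method of moments (GMM) was observed to improve on least-squares moment fitting in multi-reference alignment by tens of percent. We determine how large the improvement can be. We consider a generic signal of fixed length $L\ge9$, a generic unknown distribution of translations, and independent Gaussian noise whose known variances are at least one and non-decreasing along the signal (for prime $L$, in any order). Let $S$ be the covariance matrix of the first two moments of an observation. Up to constants that do not depend on the variances, the asymptotic mean squared error of least squares is the largest eigenvalue of $S$, whereas that of the optimally weighted GMM is the $(2L-1)$-th smallest. Thus, if $K$ entries have variance one and the others have variance $\sigma^2$, a single quiet entry lowers the error of the GMM from order $\sigma^4$ to order $\sigma^2$, and the error is bounded in $\sigma$ exactly when $K(K+3)/2\ge2L-1$. The Cram\'er--Rao bound has the order of the GMM error whenever the largest variance is at most the square of the smallest. We also find the sharp trade-off between the error and the condition number of a signal-independent weighting matrix, and show that a proposed predictor of the gain can rank noise models in the wrong order.
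\end{abstract}

\section{Introduction}
In multi-reference alignment (MRA), we observe
\begin{equation}\label{eq:model}
y_n=R_{s_n}x+\varepsilon_n,\quad n=1,\ldots,N,
\end{equation}
where $x\in\R^L$ is unknown, $(R_sx)[j]=x[(j-s)\bmod L]$, and $\varepsilon_n\sim\mathcal N(0,\Sigma)$ with a known $\Sigma$. The translations $s_n$ follow an unknown distribution $\rho$, and all translations and noise terms are independent. The task is to estimate $\theta=(x,\rho)$ up to a joint translation. The model serves as a simple abstraction of single-particle cryo-electron microscopy (cryo-EM)~\cite{cryo}.

The first two moments of~\eqref{eq:model} determine the orbit of a generic $\theta$~\cite{abbe}. They can be fitted by least squares (LS), or by the generalized method of moments (GMM), which weights the residuals by the inverse of their covariance matrix $S$~\cite{hansen}. Abas, Bendory, and Sharon~\cite{abs} proved that this weighting remains optimal in the presence of a group symmetry. In their experiments with $L=15$, it improved on LS by about $20\%$ for white noise at high signal-to-noise ratio (SNR), and by $30\%$ or more at most SNR levels when the noise variance grew along the signal. They conjectured that the gain is large when $S^{-1}$ is far from the identity, and they singled out the ill-conditioning of $S$ as the main obstacle to using the GMM in cryo-EM.

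The closest later work is by Balanov, Bendory, and Edidin~\cite{bbe}. They proved that, as the SNR tends to zero with the noise covariance fixed, the optimally weighted GMM matches maximum likelihood to leading order. For white noise, they showed that unweighted matching of the moment tensors does so too. These results do not say how the errors depend on the spectrum of $\Sigma$, and hence how much weighting can gain when the noise is far from white.

This paper answers that question up to constants, uniformly over all noise spectra bounded from below. We require the eigenvectors of $\Sigma$ to be in general position relative to the Fourier basis, as they are in the heteroscedastic model of~\cite{abs}. Since $\theta$ has $2L-1$ degrees of freedom, a moment estimator must rely on at least $2L-1$ moment entries. We prove that, for generic $\theta$, the $2L-1$ \emph{least noisy} entries have an invertible Jacobian, whichever entries these are. The error of the GMM is therefore set by the $(2L-1)$-th smallest eigenvalue of $S$, while that of LS is set by the largest. In particular, weighting can change the exponent of the noise level.

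Jacobian ranks of moment maps are known to govern identifiability~\cite{orbit} and the Fisher information at low SNR~\cite{fan,bbe}. In those works the moments are ordered by degree. Here they are ordered by their noise level, and the first $2L-1$ entries can fill a staircase-shaped region of the moment matrix, with no equation to spare. One such region arises when only a window of the signal is observed. For that model, Zehni, Do, and Zhao~\cite{zehni} proposed the count of equations as the recovery threshold and supported it numerically. Its version for recovery up to finitely many candidates is a special case of our result.

Section~\ref{sec:gmm} introduces the estimators and the noise model. Section~\ref{sec:large} states the main results, including the trade-off between accuracy and conditioning. Section~\ref{sec:app} applies them to specific models and examines the conjecture of~\cite{abs}. Section~\ref{sec:disc} lists limitations, and the Appendix contains the proofs.

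\section{The Generalized Method of Moments}\label{sec:gmm}

\subsection{The estimators and their errors}
Let $\mathbf f(y)$ list the entries of $y$ and the upper triangular entries of $yy^T$. Let $S$ be its covariance matrix, and let $G$ be the Jacobian of its mean with respect to $\theta$. We view $G$ as a map on the Euclidean space of directions $\dot\theta=(\dot x,\dot\rho)$ with $\sum_s\dot\rho_s=0$, whose dimension is $2L-1$.

Given a positive definite matrix $W$, the GMM minimizes $g_N^TWg_N$, where $g_N(\theta)$ is the difference between the model mean and the empirical mean of $\mathbf f$. After alignment, $\sqrt N(\hat\theta_N-\theta)$ is asymptotically normal with covariance
\begin{equation*}
V(W)=(G^TWG)^{-1}G^TWSWG\,(G^TWG)^{-1},
\end{equation*}
provided that the moments determine the orbit, $G$ is injective, and $\theta$ is an interior point of a compact parameter set. Moreover,
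\begin{equation}\label{eq:hansen}
V(W)\succeq V(S^{-1})=(G^TS^{-1}G)^{-1};
\end{equation}
see~\cite{hansen} and~\cite[Sec.~III]{abs}. We write $\Err(W)$ for the trace of $V(W)$, and $\Err_x(W)$ for the trace of its $x$-block. As in the experiments of~\cite{abs}, LS means $W=I$. The \emph{gain} is $\Err_x(I)/\Err_x(S^{-1})$; its square root is the analogue of the error ratio reported there. We denote by $\Err_x^{\mathrm{CR}}$ the Cram\'er--Rao bound for the signal, namely, the trace of the $x$-block of the inverse Fisher information of one observation.

\subsection{The noise model}
Fix an orthogonal matrix $U$ with columns $u_1,\ldots,u_L$, and let
\begin{equation}\label{eq:noise}
\Sigma=\sum_{i=1}^L\sigma_i^2u_iu_i^T,\qquad 1\le\sigma_1\le\cdots\le\sigma_L.
\end{equation}
The bound $\sigma_1\ge1$ excludes vanishing noise; any other positive constant could be used after rescaling. Put $\omega=e^{2\pi\sqrt{-1}/L}$, and define the Fourier vectors by $f_a[j]=\omega^{-aj}$, so that $R_sf_a=\omega^{as}f_a$.

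\begin{assumption}[General position]\label{as:gp}
For every $k\le L$ and every $a_1,\ldots,a_k$ that are distinct modulo $L$, the matrix $(u_i^Tf_{a_j})_{i,j=1}^k$ is invertible.
\end{assumption}

The assumption holds in three cases of interest.
\begin{enumerate}
\item $U=I$, that is, the noise is diagonal and its variance is non-decreasing along the signal. The matrices are then Vandermonde matrices.
\item $L$ is prime and $U$ is any permutation matrix, which covers all diagonal covariances. This is Chebotar\"ev's theorem that all minors of the Fourier matrix of prime order are nonzero~\cite{tao}.
\item Almost every orthogonal $U$. Each determinant is analytic in $U$ and is nonzero at all diagonal sign matrices.
\end{enumerate}

Set $\sigma_0=1$, $z_0=1$, and $z_i=u_i^Ty$. The product $z_iz_j$ has \emph{noise level} $v_{ij}=\sigma_i^2\sigma_j^2$. Our results are expressed through
\begin{equation}\label{eq:nu}
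\nu=\text{the $2L$-th smallest of }\{v_{ij}\}_{0\le i\le j\le L},
\end{equation}
counted with multiplicity. The list includes the constant $z_0z_0$, so $\nu$ is the $(2L-1)$-th smallest level among the nonconstant products. The $2L+1$ pairs with $i\le1$ show that $\nu\le\sigma_1^2\sigma_L^2$.

\section{Large Sample Properties}\label{sec:large}
A \emph{generic} $\theta$ has $\rho$ in the open simplex and lies outside the zero set of a nonzero polynomial that depends only on $L$ and $U$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that may depend on $L$, $U$, and $\theta$, but \emph{not on $\sigma_1,\ldots,\sigma_L$}. We write $\lambda_k(S)$ for the $k$-th smallest eigenvalue of $S$.

\subsection{The error with and without weighting}
The following theorem is our main result. It is proved in Appendix~\ref{ap:main}.

\begin{theorem}\label{thm:main}
Let $L\ge9$, let $U$ satisfy Assumption~\ref{as:gp}, and let $\theta$ be generic. For all covariances~\eqref{eq:noise}:
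\begin{enumerate}[label={\Alph*}.]
\item \textnormal{(Least squares)}
\[\Err_x(I)\asymp\Err(I)\asymp\sigma_L^4\asymp\lambda_{\max}(S).\]
\item \textnormal{(Optimal weighting)}
\[\Err_x(S^{-1})\asymp\Err(S^{-1})\asymp\nu\asymp\lambda_{2L-1}(S).\]
\item \textnormal{(Cram\'er--Rao bound)}
\[\min\{\nu,\sigma_1^6\}\lesssim\Err_x^{\mathrm{CR}}\lesssim\nu.\]
In particular, $\Err_x^{\mathrm{CR}}\asymp\nu$ if $\sigma_L^2\le\sigma_1^4$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:hansen}, no weighting of the first two moments has an error of smaller order than $\nu$. When $\sigma_1^6\ge\nu$, part~C extends this lower bound to all regular estimators, including those that use higher moments or the likelihood.

Some condition on $U$ is necessary. If $\Sigma$ is circulant, then the Cram\'er--Rao bound is $\operatorname{tr}\Sigma\ge\sigma_L^2$ even when the translations are known. Yet $\nu=1$ for the circulant matrix $\Sigma=I+(\sigma^2-1)\mathbf 1\mathbf 1^T/L$.

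\subsection{The least noisy moments are independent}
We call a set $\Lambda$ of pairs $(i,j)$, $0\le i\le j\le L$, a \emph{shape} if, together with $(i,j)$, it contains every such pair $(i',j')$ with $i'\le i$ and $j'\le j$. If the pairs are sorted by $v_{ij}$, and ties are sorted by $i+j$, then every initial segment is a shape. Define the noiseless moments
\[
m_{ij}(x,\rho)=\sum_s\rho_s\,z_i(R_sx)\,z_j(R_sx).
\]
Let $J_\Lambda$ be the $|\Lambda|\times2L$ Jacobian of $(m_{ij})_{(i,j)\in\Lambda}$ with respect to all entries of $x$ and $\rho$. Its row $(0,0)$ expresses the constraint $\sum_s\dot\rho_s=0$. The next theorem is the core of the paper; see Appendix~\ref{ap:shape} for the proof.

\begin{theorem}\label{thm:shape}
Let $L\ge9$, let $U$ satisfy Assumption~\ref{as:gp}, and let $\theta$ be generic. For every shape $\Lambda$:
\begin{enumerate}[label={\Alph*}.]
\item \textnormal{(Enough moments)} If $|\Lambda|=2L$, then $J_\Lambda$ is invertible.
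\item \textnormal{(One moment fewer)} If $|\Lambda|=2L-1$, then the kernel of $J_\Lambda$ contains a vector $(\dot x,\dot\rho)$ with $\dot x\ne0$.
\end{enumerate}
\end{theorem}

\subsection{The price of a well-conditioned weighting matrix}
The condition number of $S^{-1}$ is of order $\sigma_L^4/\sigma_1^2$ (Lemma~\ref{lem:S} below). Regularizing the inverse is a standard remedy~\cite{carrasco}. The next theorem, proved in Appendix~\ref{ap:cond}, determines how far the condition number can be reduced by a matrix that depends on the noise but not on the unknown parameter. Let $S_0$ be the covariance matrix of $\mathbf f(\varepsilon)$ for pure noise $\varepsilon\sim\mathcal N(0,\Sigma)$.

\begin{theorem}\label{thm:cond}
Let $L\ge9$, let $U$ satisfy Assumption~\ref{as:gp}, and let $\mathcal B$ be a closed ball of positive radius consisting of generic parameters. The following hold for all covariances~\eqref{eq:noise}, with constants that depend only on $L$, $U$, and $\mathcal B$.
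\begin{enumerate}[label={\Alph*}.]
\item \textnormal{(Square-root weighting)} For $\tau\ge\nu$ and $\theta\in\mathcal B$, the matrix $W_\tau=(S_0+\tau I)^{-1/2}$ satisfies $\Err(W_\tau)\lesssim\tau$.
\item \textnormal{(Trade-off)} For every $\kappa\ge1$,
\[
\inf_{\cond(W)\le\kappa}\ \sup_{\theta\in\mathcal B}\ \Err(W)\asymp\max\{\nu,\ \sigma_L^4/\kappa^2\}.
\]
\end{enumerate}
\end{theorem}

Thus, $W_\nu$ attains the optimal order with a condition number of order $\sigma_L^2/\sqrt\nu$, the square root of the gain. No signal-independent matrix does so with a condition number of smaller order.

\section{Application to Specific Models}\label{sec:app}
Throughout this section, $L\ge9$ and $\theta$ is generic. Let $K_*$ be the smallest integer $K\ge0$ with $K(K+3)/2\ge2L-1$. Then $K_*=2\sqrt L+O(1)$, and $K_*=7$ for $L=15$. The corollaries are proved in Appendix~\ref{ap:cor}.

\subsection{Heteroscedastic noise}
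Suppose that the first $K$ entries are quiet:
\begin{equation}\label{eq:two}
\Sigma=\operatorname{diag}(I_K,\ \sigma^2I_{L-K}),\qquad 0\le K<L,\quad\sigma\ge1.
\end{equation}

\begin{corollary}\label{cor:two}
Under~\eqref{eq:two}, $\Err_x(I)\asymp\sigma^4$ for every $K$, whereas
\[
\Err_x(S^{-1})\asymp
\begin{cases}
\sigma^4,&K=0,\\
\sigma^2,&1\le K<K_*,\\
1,&K_*\le K<L.
\end{cases}
\]
\end{corollary}

The gain is therefore of order $1$, $\sigma^2$, and $\sigma^4$ in the three regimes. The first quiet entry changes the exponent, and further ones do not change it again until there are $K_*$ of them.

Other profiles are handled by the same count. For example, let $U=I$ and $\sigma_j=\sigma^j$. For $n\le L$, there are $\lfloor(n+2)^2/4\rfloor$ pairs with $i+j\le n$. Hence the GMM error is of order $\sigma^{2\lceil\sqrt{8L}\rceil-4}$, compared with $\sigma^{4L}$ for LS.

\subsection{Which statistic predicts the gain?}
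For a positive definite $n\times n$ matrix $W$, the predictor suggested in~\cite{abs} is the normalized geodesic distance
\[
\delta(W)=\Big[\sum_{j=1}^n\log^2\big(\sqrt n\,\lambda_j(W)/\|W\|_{\mathrm F}\big)\Big]^{1/2}.
\]

\begin{corollary}\label{cor:delta}
Under~\eqref{eq:two}, $\delta(S^{-1})=2\gamma_K\log\sigma+O(1)$, where $\gamma_K>0$ is given by $\gamma_0^2=L(L+1)/2$ and
\[
\gamma_K^2=(L-K)(2L-K+3),\qquad 1\le K<L.
\]
\end{corollary}

For large $\sigma$, the distance strictly decreases as $K$ runs from $1$ to $L-1$, while the gain rises from order $\sigma^2$ to order $\sigma^4$. Also, $\gamma_{L-1}^2=L+4<\gamma_0^2$, so a model with a gain of order $\sigma^4$ is closer to the identity than white noise, whose gain is bounded. Hence $\delta$ does not rank noise models by their gain.

Theorem~\ref{thm:main} supplies a replacement that is also computed from $S$ alone. Under its hypotheses,
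\[
\text{gain}\asymp\lambda_{\max}(S)/\lambda_{2L-1}(S).
\]

\subsection{MRA with projection}
Discarding the noisy entries of~\eqref{eq:two} gives the projection model of~\cite{abs,zehni}. A different projection, which merges reflected entries, was analyzed through third moments in~\cite{proj,weicht}.

\begin{corollary}\label{cor:proj}
Let $U$ satisfy Assumption~\ref{as:gp}, and suppose that only $z_1,\ldots,z_K$ are observed. Their first two moments determine a generic $\theta$ up to finitely many candidates if and only if $K\ge K_*$.
\end{corollary}

This applies to $K$ consecutive entries for every $L\ge9$, and to any $K$ entries when $L$ is also prime.

\section{Discussion}\label{sec:disc}
Under Assumption~\ref{as:gp}, the order of the gain of the two-moment GMM is given by a ratio of two eigenvalues of $S$, and it can be arbitrarily large. Like the theory in~\cite{abs}, our results concern the limit $N\to\infty$; they do not say how large $N$ must be for this limit to apply. The constants depend on $L$ and $\theta$ and may be large, so the results do not predict the percentages observed for a fixed noise profile. Stationary colored noise, which is common in cryo-EM, violates Assumption~\ref{as:gp} and needs a separate analysis.

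We do not determine the Cram\'er--Rao bound when $\sigma_1^6$ is much smaller than $\nu$. A natural guess is that its order is given by~\eqref{eq:nu} with monomials of all degrees in $\sigma_1^2,\ldots,\sigma_L^2$. Proving this would require an analogue of Theorem~\ref{thm:shape} for higher moments.

\appendix

\subsection{Proof of Theorem~\ref{thm:shape}}\label{ap:shape}
The minors of $J_\Lambda$ are polynomials in $(x,\rho)$ that are homogeneous in $\rho$. A minor that is nonzero at one complex point is therefore nonzero at a generic $\theta$. There are finitely many shapes, so we may treat each separately.

We choose the Fourier coefficients of $x$ and $\rho$ as powers of a small parameter, so that each equation for the left kernel has one dominant term. This device is in the spirit of the tropical approach to secant dimensions~\cite{draisma}. The row-by-row argument of Lemma~\ref{lem:interp} adapts Radon's construction of interpolation nodes on lines~\cite{radon}.

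Until the last step, let $|\Lambda|=2L$. We can write
\[
\Lambda=\{(i,j):0\le i\le r,\ i\le j\le k_i\},
\]
where $L\ge k_0\ge\cdots\ge k_r\ge r$. Row $0$ has at most $L+1$ elements, so $r\ge1$. Furthermore,
\begin{equation}\label{eq:r}
2r<L.
\end{equation}
For $r\le4$ this follows from $L\ge9$. For $r\ge5$ it follows from $8r<(r+1)(r+2)\le2|\Lambda|=4L$.

\subsubsection{An interpolation lemma}
In $\C\oplus\C^L$, put $e_0=h_0=(1,0)$, $e_i=(0,u_i)$ for $1\le i\le L$, and $h_a=(0,f_a)$ for every integer $a\ge1$. Note that $h_{a+L}=h_a$ for $a\ge1$, but $h_L\ne h_0$. Let $\mathcal P_\Lambda$ be the space of symmetric bilinear forms $p$ with $p(e_i,e_j)=0$ whenever $i\le j$ and $(i,j)\notin\Lambda$. For $p\in\mathcal P_\Lambda$ and $0\le i\le r$, let $\varphi_i$ be the functional $p(h_i,\cdot)$, and abbreviate $\varphi_i(a)=p(h_i,h_a)$.

\begin{lemma}\label{lem:interp}
If $\varphi_0=\cdots=\varphi_r=0$, then $p=0$. Moreover, let $\mathcal A_i$ be a finite set of indices such that the vectors $h_a$, $a\in\{0,\ldots,i-1\}\cup\mathcal A_i$, include $h_0$ and $k_i$ further distinct vectors. Then, with $C$ independent of $p$,
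\begin{equation}\label{eq:interp}
\|\varphi_i\|\le C\Big(\max_{a\in\mathcal A_i}|\varphi_i(a)|+\sum_{j<i}\|\varphi_j\|\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Assumption~\ref{as:gp}, $h_0,\ldots,h_{i-1},e_i,\ldots,e_L$ is a basis for each $i\le r+1$. The first claim follows by taking $i=r+1$, since $p(e_j,e_l)=0$ for $j,l>r$.

Both sides of~\eqref{eq:interp} are seminorms on a finite-dimensional space, so it suffices to show that $\varphi_i=0$ when the right side vanishes. Let $j>k_i$. The functional $p(e_j,\cdot)$ vanishes on $e_i,\ldots,e_L$ by the definition of $\mathcal P_\Lambda$, and on $h_0,\ldots,h_{i-1}$ because $\varphi_0=\cdots=\varphi_{i-1}=0$. It is therefore zero. Consequently, $\varphi_i$ depends only on the coordinates along $e_0,\ldots,e_{k_i}$. It vanishes on $h_0,\ldots,h_{i-1}$ by symmetry, and on $h_a$ for $a\in\mathcal A_i$. By Assumption~\ref{as:gp}, the projections of these vectors span those $k_i+1$ coordinates. Hence $\varphi_i=0$.
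\end{proof}

\subsubsection{Equations for the left kernel}
Suppose, toward a contradiction, that $J_\Lambda$ is singular at every complex $(x,\rho)$. Put $\tilde x_s=(1,R_sx)$. The linear combinations of the moments in $\Lambda$ are the functions $\sum_s\rho_s\,p(\tilde x_s,\tilde x_s)$ with $p\in\mathcal P_\Lambda$. So at every point, some $p\ne0$ makes the gradient of this function vanish.

Take $x=\sum_{a=1}^{L-1}\xi_af_a$ and set $\xi_0=1$, so that $\tilde x_s=\sum_{a=0}^{L-1}\xi_a\omega^{as}h_a$. Let $\hat\rho_b=\sum_s\rho_s\omega^{bs}$, which can be any $L$-periodic sequence, and let
\[
P_b=\sum_{\substack{a+c=b\\0\le a,c<L}}\xi_a\xi_c\,p(h_a,h_c).
\]
Here, the sum $a+c$ is not reduced modulo $L$. The derivatives with respect to $\rho$, and in the directions $\dot x=f_a$, give
\begin{align}
P_b+P_{b+L}&=0,&&0\le b<L,\label{eq:k1}\\
\sum_{c=0}^{L-1}\hat\rho_{a+c}\,\xi_c\,p(h_a,h_c)&=0,&&a\ge1.\label{eq:k2}
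\end{align}
Multiply~\eqref{eq:k2} by $2a\xi_a$ and sum over $1\le a<L$. By the symmetry of $p$, the result is $\sum_bb\hat\rho_bP_b=0$. Together with~\eqref{eq:k1} and the periodicity of $\hat\rho$, this yields
\begin{equation}\label{eq:k3}
\sum_{b\ge L}\hat\rho_bP_b=0.
\end{equation}

Now replace $\xi_c$ by $\epsilon\xi_c$ for all $c>r$. Then $P_b=A_b+2\epsilon B_b+O(\epsilon^2\|p\|)$, where
\[
A_b=\sum_{\substack{i+j=b\\0\le i,j\le r}}\xi_i\xi_j\varphi_i(j),\qquad
B_b=\sum_{\substack{i+c=b\\0\le i\le r<c<L}}\xi_i\xi_c\varphi_i(c).
\]
The first sum is empty for $b>2r$, and the second for $b\ge L+r$. For each $\epsilon$, choose a solution $p$ of unit norm, and pass to a convergent subsequence as $\epsilon\to0$. Before taking limits, divide~\eqref{eq:k3}, and~\eqref{eq:k1} for $b>2r$, by $2\epsilon$. Using~\eqref{eq:r}, we conclude that for every $\xi$ with $\xi_0=1$ and every $\hat\rho$, some nonzero $p\in\mathcal P_\Lambda$ satisfies
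\begin{align}
A_b&=0,&&0\le b\le2r,\label{eq:A}\\
B_b&=0,&&2r<b<L,\label{eq:B}\\
\sum_{b=L}^{L+r-1}\hat\rho_bB_b&=0,\label{eq:BL}\\
\sum_{i=0}^r\hat\rho_{a+i}\,\xi_i\,\varphi_i(a)&=0,&&r<a\le L+r.\label{eq:X}
\end{align}
We will choose $\xi$ and $\hat\rho$ for which this is impossible.

\subsubsection{Assigning equations to rows}
Set $n_0=k_0$, $n_i=k_i-i-1$ for $0<i<r$, and $n_r=k_r-r$. Then
\begin{equation}\label{eq:n}
L\ge n_0>n_1\ge\cdots\ge n_r\ge0,\qquad\sum_in_i=2L-2r.
\end{equation}
Let $\iota_1\le\cdots\le\iota_{2L-2r}$ be the sequence in which each $i$ occurs $n_i$ times. It starts at $0$ and increases in steps of at most one. Define
\begin{align*}
\ell(a)&=\iota_{L+r+1-a},&&r<a\le L+r,\\
\ell'(b)&=\iota_{2L+1-b},&&2r<b\le L,
\end{align*}
and extend both functions to $\mathbb Z$ by their endpoint values. They are non-increasing, with steps of at most one. With $m=\iota_L$ and $m'=\iota_{L+1}$, we have $0\le\ell\le m\le m'\le\ell'\le r$. Also, $m'\ge1$ because $n_0\le L$.

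Let $\mathcal A_i$ consist of the following indices:
\begin{enumerate}[label=(\roman*)]
\item $i$, and also $i+1$ if $0<i<r$;
\item all $a$ with $r<a\le L+r$ and $\ell(a)=i$;
\item all $b-i$ with $2r<b\le L$ and $\ell'(b)=i$.
\end{enumerate}
We check the hypothesis of Lemma~\ref{lem:interp}. The set $\mathcal A_0$ consists of $0$ and the $k_0\le L$ consecutive integers ending at $L+r$, as required.

Let $i\ge1$. Types (ii) and (iii) contribute $n_i$ indices in total, all in $[r+1,L]$ because $k_0\ge r$. If these are distinct, then $\{0,\ldots,i-1\}\cup\mathcal A_i$ consists of $0$ and exactly $k_i$ indices in $[1,L]$. A repetition requires both types to be present, so $i=m=m'$. In that case, type (ii) is an interval starting at $r+1$, and type (iii) is an interval ending at $L-m$. They are disjoint if $n_m\le L-m-r$. If this inequality failed, then $n_m\ge L-m-r+1\ge2$ by~\eqref{eq:r}, and
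\[
\sum_{j\le m}n_j\ge(n_m+1)+2(m-1)+n_m\ge2L-2r+1,
\]
contrary to~\eqref{eq:n}. Thus~\eqref{eq:interp} holds for every $i$.

\subsubsection{Choosing the parameters}
For integers $b$ and $c$, let
\begin{align*}
d(b)&=\#\{i\ge0:i<\ell(b-i)\},\\
d'(c)&=\#\{i\ge0:i<\ell'(c+i)\}.
\end{align*}
Then $0\le d\le m\le m'\le d'$. The functions $\ell(b-i)-i$ and $\ell'(c+i)-i$ are non-increasing in $i$, so both counted sets are initial segments. Hence, for $i\ge0$,
\begin{equation}\label{eq:d}
\begin{aligned}
d(a+i)>i&\iff i<\ell(a),\\
d'(b-i)>i&\iff i<\ell'(b).
\end{aligned}
\end{equation}
Choose $\alpha,\beta\colon\mathbb Z\to\mathbb Z$ with
\[
\alpha(b+1)-\alpha(b)=-2d(b),\quad\beta(c)-\beta(c-1)=2d'(c).
\]
When $i$ increases by one, $i^2+\alpha(a+i)$ changes by $2(i-d(a+i))+1$, and $i^2+\beta(b-i)$ changes by $2(i-d'(b-i))+1$. By~\eqref{eq:d}, over the integers $i\ge0$,
\begin{equation}\label{eq:min}
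\begin{aligned}
&i^2+\alpha(a+i)\text{ is minimal only at }i=\ell(a),\\
&i^2+\beta(b-i)\text{ is minimal only at }i=\ell'(b).
\end{aligned}
\end{equation}
For $0<t<1$, set
\begin{align*}
\xi_i&=t^{i^2+i},&&0\le i\le r,\\
\xi_c&=t^{\beta(c)},&&r<c\le L-m',\\
\hat\rho_b&=t^{\alpha(b)},&&r<b\le L+r,
\end{align*}
and $\xi_c=0$ for $L-m'<c<L$. Let $p\ne0$ solve~\eqref{eq:A}--\eqref{eq:X}, and put $\psi_i=t^i\varphi_i$, so that $\xi_i\varphi_i=t^{i^2}\psi_i$. By Lemma~\ref{lem:interp}, we may normalize $p$ so that $\max_i\|\psi_i\|=1$.

\subsubsection{The dominant terms}
We claim that, as $t\to0$,
\begin{equation}\label{eq:small}
\psi_i(a)=O(t)\qquad\text{for all $i$ and all }a\in\mathcal A_i.
\end{equation}
Each of~\eqref{eq:A}--\eqref{eq:X} is a sum of bounded values $\psi_i(a)$ multiplied by integer powers of $t$. It suffices to find, for each value in~\eqref{eq:small}, an equation in which that value alone carries the smallest exponent.

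\emph{Type (i).} By symmetry, $A_b$ is a sum of the terms $t^{i^2+j^2+j}\psi_i(j)$, where $i\le j$ and $i+j=b$, with coefficients $1$ or $2$. The exponent strictly increases with $j$. So $b=2i$ handles $\psi_i(i)$, and $b=2i+1$ handles $\psi_i(i+1)$.

\emph{Type (ii).} Consider~\eqref{eq:X}. If $a+i\le L+r$, the exponent of $\psi_i(a)$ is $i^2+\alpha(a+i)$. Otherwise it is $i^2+\alpha(a+i-L)$, which is at least as large because $\alpha$ is non-increasing. The function $a+\ell(a)$ is non-decreasing and equals $L+r$ at $a=L+r$, so $i=\ell(a)$ falls under the first case. By~\eqref{eq:min}, this term dominates.

\emph{Type (iii).} For $2r<b\le L$, we have $r<b-\ell'(b)\le L-m'$. So the term $i=\ell'(b)$ is present in $B_b$, and it dominates there by~\eqref{eq:min}. For $b<L$, apply~\eqref{eq:B}. For $b=L$, apply~\eqref{eq:BL}, in which the desired value $\psi_{m'}(L-m')$ has exponent
\[
E=\alpha(L)+(m')^2+\beta(L-m').
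\]
It remains to compare $E$ with the terms of $\hat\rho_bB_b$ for $b>L$. In these, $\ell'(b)=m'$, and the term $i=m'$ is absent since $b-m'>L-m'$. By~\eqref{eq:min}, their exponents are strictly larger than
\[
\alpha(b)+(m')^2+\beta(b-m')\ge E+2(m'-m)(b-L)\ge E,
\]
where we used $d\le m$ and $d'\ge m'$. This proves~\eqref{eq:small}.

Multiplying~\eqref{eq:interp} by $t^i$ and using~\eqref{eq:small}, we obtain
\[
\|\psi_i\|\le C\Big(O(t)+\sum_{j<i}t^{i-j}\|\psi_j\|\Big)=O(t)
\]
for every $i$. For small $t$, this contradicts the normalization and proves part~A.

\subsubsection{Proof of part B}
Let $|\Lambda|=2L-1$. The kernel of $J_\Lambda$ is nonzero, so it suffices to show that the $L$ columns belonging to $\rho$ are generically independent. If $k_0=L$, the rows $(0,j)$ show this, because the translates of a generic $x$ are linearly independent.

Let $k_0<L$. We show that the columns belonging to $\rho$ and to the directions $f_1,\ldots,f_{L-1}$ form a generically invertible matrix. Otherwise, at every point some nonzero $p\in\mathcal P_\Lambda$ satisfies~\eqref{eq:k1}, and satisfies~\eqref{eq:k2} for $a\not\equiv0\pmod L$. The derivation of~\eqref{eq:k3} used only these equations. We therefore obtain~\eqref{eq:A}--\eqref{eq:X}, except for~\eqref{eq:X} at $a=L$.

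Construct the sets $\mathcal A_i$ and the parameters for the shape $\Lambda\cup\{(0,k_0+1)\}$, which has $2L$ elements. Since $k_0+1>r$, we have $\ell(L)=0$, so the missing equation served only to bound $\psi_0(L)$. The set $\mathcal A_0\setminus\{L\}$ still gives $h_0$ and $k_0$ further distinct vectors, which is what Lemma~\ref{lem:interp} requires for $\mathcal P_\Lambda$. The other rows are unchanged, and the same contradiction follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}
Let $T$ be the invertible matrix that maps $\mathbf f(y)$ to the list of products $z_iz_j$ with $i\le j$ and $(i,j)\ne(0,0)$. It depends only on $U$. Let $D$ be the diagonal matrix of the corresponding levels $v_{ij}$.

\begin{lemma}\label{lem:S}
We have $cD\preceq TST^T\preceq CD$, where $c,C>0$ depend only on $L$ and on an upper bound for $\|x\|$. The same holds for $S_0$. In addition, $S\succeq2\sigma_L^4qq^T$, where $q$ lists $L$ zeros followed by the upper triangular entries of $u_Lu_L^T$.
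\end{lemma}

\begin{proof}
Write $w^T\mathbf f(y)$ as $Q(z)=\sum_ib_iz_i+\sum_{i\le j}a_{ij}z_iz_j$, with indices in $[1,L]$. Put $\mu_s=U^TR_sx$. The Hermite expansion of $Q$ gives
\begin{equation}\label{eq:var}
\Var(Q\mid s)=\sum_i\sigma_i^2\,\partial_iQ(\mu_s)^2+\sum_{i\le j}(1+1_{i=j})a_{ij}^2v_{ij}.
\end{equation}
With $a_{ji}=a_{ij}$, and since $\sigma_j\ge1$,
\[
\sigma_i|\partial_iQ(\mu_s)-b_i|\le2\|x\|\sum_j\sigma_i\sigma_j|a_{ij}|.
\]
Hence~\eqref{eq:var} is comparable, from above and below, to $H=\sum_ib_i^2\sigma_i^2+\sum_{i\le j}a_{ij}^2v_{ij}$. The conditional mean of $Q$ is $Q(\mu_s)$ plus a constant independent of $s$, and $Q(\mu_s)^2\le CH$. The law of total variance proves the first claim, and $x=0$ gives the second. Finally, $a_{LL}=w^Tq$, so~\eqref{eq:var} gives $w^TSw\ge2\sigma_L^4(w^Tq)^2$.
\end{proof}

By the min--max principle, the sorted eigenvalues of $S$ are comparable to the sorted diagonal entries of $D$. In particular, $\lambda_{\max}(S)\asymp\sigma_L^4$ and $\lambda_{2L-1}(S)\asymp\nu$. Below, $\dot m_{ij}$ denotes the derivative of $m_{ij}$ along $\dot\theta$; these numbers are the entries of $TG\dot\theta$. Let $\Lambda^+$ and $\Lambda^-$ be the shapes formed by the first $2L$ and the first $2L-1$ pairs in the sorted order.

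\begin{proof}[Proof of part B]
For $\tau\ge0$, Lemma~\ref{lem:S} gives
\begin{equation}\label{eq:info}
\dot\theta^TG^T(S+\tau I)^{-1}G\dot\theta\asymp\sum_{i\le j}\frac{\dot m_{ij}^2}{v_{ij}+\tau},
\end{equation}
uniformly in $\tau$. On $\Lambda^+$ we have $v_{ij}\le\nu$, and Theorem~\ref{thm:shape}-A gives $\sum_{\Lambda^+}\dot m_{ij}^2\gtrsim\|\dot\theta\|^2$. The constant is uniform because there are finitely many shapes. Thus
\begin{equation}\label{eq:lowinfo}
G^T(S+\tau I)^{-1}G\succeq\frac{c}{\nu+\tau}\,I,
\end{equation}
and the same holds with $S_0$ in place of $S$. Taking $\tau=0$ gives $\Err(S^{-1})\lesssim\nu$.

For the lower bound, Theorem~\ref{thm:shape}-B provides a unit vector $\dot\theta$ with $\|\dot x\|\gtrsim1$ and $\dot m_{ij}=0$ on $\Lambda^-$. Outside $\Lambda^-$ we have $v_{ij}\ge\nu$, so~\eqref{eq:info} is $\lesssim1/\nu$ at $\tau=0$. By Cauchy--Schwarz, every positive definite $F$ satisfies
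\begin{equation}\label{eq:cs}
F^{-1}\succeq\dot\theta\dot\theta^T/(\dot\theta^TF\dot\theta).
\end{equation}
With $F=G^TS^{-1}G$, this yields $\Err_x(S^{-1})\gtrsim\nu$.
\end{proof}

\begin{proof}[Proof of part A]
The map $G$ is injective by Theorem~\ref{thm:shape}-A and does not depend on $\Sigma$. Hence $\Err(I)\lesssim\|S\|\asymp\sigma_L^4$. By Lemma~\ref{lem:S}, $\Err_x(I)\ge2\sigma_L^4\|\dot x\|^2$, where $(\dot x,\dot\rho)=(G^TG)^{-1}G^Tq$. This vector is a rational function of $\theta$, so it suffices to find one point at which $G$ is injective and $\dot x\ne0$.

Write $u=u_L$, and relabel the entries cyclically so that $u[0]\ne0$. Let both $x$ and $\rho$ be the unit impulse at $0$. The derivatives of the two moments are then $\dot x+\dot\rho$ and $\operatorname{diag}(\dot\rho)+x\dot x^T+\dot xx^T$, which shows that $G$ is injective. Suppose that the minimizer of $\|G\dot\theta-q\|^2$ has $\dot x=0$. The normal equation for $\dot x[0]$ reads
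\[
\dot\rho_0+2(\dot\rho_0-u[0]^2)=0.
\]
The normal equations for $\dot\rho$ state that $2\dot\rho_j-u[j]^2$ does not depend on $j$. Its value at $j=0$ is $u[0]^2/3>0$. Then every $\dot\rho_j$ is positive, which contradicts $\sum_j\dot\rho_j=0$.
\end{proof}

\begin{proof}[Proof of part C]
Let $F$ be the Fisher information. The information inequality $F\succeq G^TS^{-1}G$ and part~B give the upper bound. For the lower bound, we use the standard Hermite expansion of a Gaussian mixture, as in~\cite{brw,abbe}, with a separate scale for each coordinate.

Put $\bar\mu=\sum_s\rho_s\mu_s$ at the true parameter, and keep it fixed as $\theta$ varies. The vector with entries $\zeta_i=(z_i-\bar\mu_i)/\sigma_i$ is a mixture of standard Gaussians whose means $\eta_s$ have entries $(\mu_s-\bar\mu)_i/\sigma_i$. Its density relative to $\mathcal N(0,I)$ is
\[
\mathcal L(\zeta)=\sum_s\rho_se^{\eta_s^T\zeta-\|\eta_s\|^2/2}
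=\sum_{\mathbf n}\frac{M_{\mathbf n}}{\sigma^{\mathbf n}\,\mathbf n!}\,\mathrm{He}_{\mathbf n}(\zeta).
\]
Here, $\mathbf n$ is a multi-index, $M_{\mathbf n}=\sum_s\rho_s(\mu_s-\bar\mu)^{\mathbf n}$, and the Hermite polynomials $\mathrm{He}_{\mathbf n}$ are orthogonal with squared norms $\mathbf n!$. At the true parameter, Jensen's inequality gives $\mathcal L\ge e^{-\|x\|^2/2}$. Therefore,
\[
\dot\theta^TF\dot\theta\le e^{\|x\|^2/2}\sum_{\mathbf n}\frac{\dot M_{\mathbf n}^2}{\sigma^{2\mathbf n}\,\mathbf n!}.
\]
Take the unit vector $\dot\theta$ from the proof of part~B. The set of monomials $z_iz_j$, $(i,j)\in\Lambda^-$, is closed under taking divisors, so $\dot M_{\mathbf n}=0$ for each of them. Every other multi-index has $\sigma^{2\mathbf n}\ge\min\{\nu,\sigma_1^6\}$. Also, $|\dot M_{\mathbf n}|\le C^{|\mathbf n|}$, with $C$ depending only on $L$ and $\|x\|$. The sum is thus at most $e^{LC^2}/\min\{\nu,\sigma_1^6\}$, and~\eqref{eq:cs} gives the bound. The last assertion follows from $\nu\le\sigma_1^2\sigma_L^2$.
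\end{proof}

\subsection{Proof of Theorem~\ref{thm:cond}}\label{ap:cond}
By compactness, the constants in Lemma~\ref{lem:S} and in~\eqref{eq:lowinfo}, as well as the bounds on $G$ and $(G^TG)^{-1}$, are uniform on $\mathcal B$.

\begin{proof}[Proof of part A]
We have $W_\tau\succeq\sqrt\tau\,(S_0+\tau I)^{-1}$. For $\tau\ge\nu$, the version of~\eqref{eq:lowinfo} for $S_0$ gives $G^TW_\tau G\succeq c\,\tau^{-1/2}I$. By Lemma~\ref{lem:S},
\[
W_\tau SW_\tau\preceq C\,W_\tau S_0W_\tau\preceq CI.
\]
Substituting both bounds into $V(W_\tau)$ gives $\Err(W_\tau)\lesssim\tau$.
\end{proof}

\begin{proof}[Proof of part B]
For the upper bound with $\kappa<2$, take $W=I$. For $\kappa\ge2$, take $\tau=\max\{\nu,\|S_0\|/(\kappa^2-1)\}$. Then $\cond(W_\tau)^2\le1+\|S_0\|/\tau\le\kappa^2$, and part~A applies.

The lower bound $\nu$ follows from~\eqref{eq:hansen} and Theorem~\ref{thm:main}-B at the center of $\mathcal B$. For the other term, scale $W$ so that $\|W\|=1$. Then $\|Wq\|\ge\|q\|/\kappa$, and Lemma~\ref{lem:S} gives
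\[
\Err(W)\ge2\sigma_L^4\|(G^TWG)^{-1}G^TWq\|^2\gtrsim\sigma_L^4\|G^TWq\|^2.
\]
The seminorm $w\mapsto\sup_{\theta\in\mathcal B}\|G^Tw\|$ is a norm. Indeed, if it vanishes at $w$, then the polynomial $\sum_s\rho_sw^T\mathbf f(R_sx)$ is constant on $\mathcal B$, and hence wherever $\sum_s\rho_s=1$. Taking $\rho$ to be a unit impulse shows that $w^T\mathbf f(x)$ is constant, so $w=0$. Equivalence of norms now gives $\sup_{\mathcal B}\Err(W)\gtrsim\sigma_L^4\|Wq\|^2\gtrsim\sigma_L^4/\kappa^2$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:two}--\ref{cor:proj}}\label{ap:cor}
Under~\eqref{eq:two}, the nonconstant products have levels $1$, $\sigma^2$, and $\sigma^4$, with respective multiplicities
\[
\tfrac{K(K+3)}2,\qquad(K+1)(L-K),\qquad\tfrac{(L-K)(L-K+1)}2.
\]
The first two multiplicities sum to $L$ if $K=0$, and to at least $2L$ if $K\ge1$. This determines $\nu$, and Corollary~\ref{cor:two} follows from Theorem~\ref{thm:main}.

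By Lemma~\ref{lem:S}, the eigenvalues of $S^{-1}$ are comparable to the reciprocals of these levels. Its Frobenius norm is comparable to its largest eigenvalue. For $K\ge1$, the logarithms in $\delta(S^{-1})$ are therefore $0$, $-2\log\sigma$, and $-4\log\sigma$, up to $O(1)$. Hence
\[
\gamma_K^2=(K+1)(L-K)+2(L-K)(L-K+1),
\]
which is the stated value. For $K=0$, the logarithms are $0$ and $-2\log\sigma$ up to $O(1)$, the latter with multiplicity $L(L+1)/2$. This proves Corollary~\ref{cor:delta}.

If $K\ge K_*$, the pairs with $j\le K$ contain a shape of size $2L$. By Theorem~\ref{thm:shape}-A, its nonconstant moments define a dominant polynomial map between affine spaces of dimension $2L-1$, whose generic fibers are finite. If $K<K_*$, there are fewer than $2L-1$ nonconstant moments, and the constant rank theorem gives a fiber of positive dimension through a generic $\theta$. This proves Corollary~\ref{cor:proj}.\qed

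\end{document}
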